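# Robust VaR computed from worst-case CVaR under higher moment and mean return ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract** Paç and Pınar (2014) compute a robust Value-at-Risk (VaR) as the threshold that minimizes the worst case of the Rockafellar–Uryasev function. This minimax threshold is smaller than the worst-case VaR. We ask what guarantee it carries, and how far the method extends to higher moments. Suppose that a loss has unrestricted support and that its moments are known up to an even order $2k$, with a positive definite moment matrix. We prove that the threshold at level $\theta$ is exceeded with probability less than $4.95(1-\theta)$, whatever the order and the values of the moments. The best constant is $4$ for $k=1$ and is larger than $4.28$ for every $k\ge2$. The upper bound carries over to portfolios under ellipsoidal mean return ambiguity if the threshold is computed from the moments of the portfolio loss. If it is computed from the joint moments of two or more assets up to order $2k\ge4$, no constant is valid. We construct two-asset markets in which it is exceeded with probability arbitrarily close to one.

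**Keywords** Robust portfolio choice · Value-at-Risk · Conditional Value-at-Risk · Moment problem · Chebyshev–Markov–Stieltjes inequalities · Total positivity

**Mathematics Subject Classification** 91G10 · 91G70 · 60E15 · 44A60

## 1 Introduction

The Conditional Value-at-Risk (CVaR) of a loss $L$ at level $\theta$ is the minimum over $\gamma$ of $\gamma+\mathbb E(L-\gamma)_+/(1-\theta)$, and the Value-at-Risk (VaR) is the smallest minimizer (Rockafellar and Uryasev 2002). Building on Chen et al. (2011), Paç and Pınar (2014) maximize this function over all distributions with a given covariance matrix and a mean in an ellipsoid. They take the minimum value as the robust CVaR and the minimizer as the robust VaR, and they derive closed-form portfolio rules for both. We call the minimizer the *minimax threshold*. It is obtained at no extra cost whenever a worst-case CVaR is computed.

Identifying this threshold with the worst-case VaR requires an exchange of "max" and "arg min", which a minimax theorem does not justify. For a loss with mean zero and variance one, the two quantities are
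$$\frac{2\theta-1}{2\sqrt{\theta(1-\theta)}}\qquad\text{and}\qquad\sqrt{\frac{\theta}{1-\theta}},$$
respectively; see El Ghaoui et al. (2003) and Lotfi and Zenios (2016) for the second. The damage is nevertheless limited. By Cantelli's inequality, for $\theta>1/2$ the threshold is exceeded with probability at most $4\theta(1-\theta)$. The aim of this paper is to find out whether such a guarantee is peculiar to two moments.

The threshold has appeared under other names. It is the minimax order quantity of Scarf (1958) when the sign of demand is not restricted. It is also the quantile of the stop-loss ordered maximal distribution of Hürlimann (2002, 2008), and of the second-order supremum in the model aggregation approach of Mao et al. (2022). Extremal stop-loss premiums, VaR and CVaR are known in explicit form for up to four moments (Jansen et al. 1986; Hürlimann 2002). For any given moment vector, the extremal tail probabilities follow from the Chebyshev–Markov–Stieltjes inequalities (Karlin and Studden 1966) or from semidefinite programming (Bertsimas and Popescu 2005). Das et al. (2021) describe the minimax order quantity as $\theta\to1$ when the mean and one higher moment are known. Beyond two moments, we know of no earlier bound on the probability of exceeding the threshold that is proportional to $1-\theta$ uniformly in the data.

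In Sect. 2 we prove such a bound. For a loss on the real line with nondegenerate moments known up to any even order, the probability is less than $4.95(1-\theta)$. We convert an interpolation problem into a question about the mode of a weighted sum of exponential variables, and we answer that question exactly.

In Sect. 3 we give lower bounds. The constant must exceed $4.28$ as soon as four moments are used, and for no nondegenerate moment vector is the constant $e=2.718\ldots$ valid at all levels. We do not determine the best constant between $4.28$ and $4.95$.

In Sect. 4 we return to portfolio choice under mean return ambiguity. Applied to the moments of the portfolio loss at level $1-(1-\theta)/5$, the method gives a valid bound on the VaR at level $\theta$. In Sect. 5 we show that this repair fails when the method is applied to the joint moments of the assets. In that case a uniform constant exists only if there is one risky asset or only two moments are used.

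## 2 The minimax threshold under moment ambiguity

We begin with a single loss $L$. Fix $k\ge1$ and $m=(m_0,\dots,m_{2k})$ with $m_0=1$. We call $m$ *regular* if the matrix $(m_{i+j})_{0\le i,j\le k}$ is positive definite. Equivalently, $m$ is the moment vector of a distribution that is not concentrated on $k$ points. Let $\mathbb M(m)$ be the set of distributions on $\mathbb R$ with these moments.

Throughout, $\theta\in(0,1)$, $\alpha=1-\theta$, and the VaR under $\pi$ is $\min\{t:\pi(L\le t)\ge\theta\}$. The minimax threshold $\gamma_\theta(m)$ is the smallest minimizer of the convex and coercive function
$$t\mapsto t+\frac{\psi(t)}{\alpha},\qquad \psi(t)=\sup_{\pi\in\mathbb M(m)}\mathbb E_\pi(L-t)_+ .\tag{1}$$
Define
$$c_0=1-\frac{1+\sqrt2}{2}\,e^{1-\sqrt2}=0.20227\ldots$$

**Theorem 1** *For every $k\ge1$, every regular $m$, every $\theta\in(0,1)$ and every $\pi\in\mathbb M(m)$,*
$$\pi\big(L\ge\gamma_\theta(m)\big)\le\frac{1-\theta}{c_0}<4.95\,(1-\theta).$$

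We use the following classical facts (Akhiezer 1965, Chap. 1; Golub and Welsch 1969). A regular $m$ determines a Jacobi matrix of order $k+1$, except for its last diagonal entry $\tau\in\mathbb R$. The corresponding spectral measures $\pi_\tau$ are precisely the members of $\mathbb M(m)$ with $k+1$ atoms. They have three properties.

* **(C1)** The atoms $z_0<\dots<z_k$ of $\pi_\tau$ and their weights are smooth functions of $\tau$.
* **(C2)** The moment of order $2k+1$ of $\pi_\tau$ is a nonconstant affine function of $\tau$.
* **(C3)** As $\tau\to+\infty$ the largest atom tends to $+\infty$, and as $\tau\to-\infty$ the smallest tends to $-\infty$. In both cases the other atoms and their weights converge to those of the Gauss rule. This is the distribution with $k$ atoms and moments $m_0,\dots,m_{2k-1}$. Its moment of order $2k$ is smaller than $m_{2k}$.

Let $G_j$ be the total weight of the $j$ largest Gauss atoms, so that $G_0=0$ and $G_k=1$. We call $\theta$ *exceptional* if $\alpha\in\{G_1,\dots,G_{k-1}\}$. By (C1) and (C3), the total weight of the $j$ largest atoms of $\pi_\tau$ takes every value in $(G_{j-1},G_j)$. Hence for nonexceptional $\theta$ there is a distribution $\pi^*=\pi_{\tau^*}$ with consecutive atoms $a<b$ such that
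$$\pi^*(L\ge b)=\alpha.\tag{2}$$
We call its atoms in $(-\infty,a]$ *left* and the others *right*. The first lemma applies the classical method of polynomial majorants, and its part 3 is a form of the Chebyshev–Markov–Stieltjes inequalities.

**Lemma 1** *Let $\pi^*\in\mathbb M(m)$ have $k+1$ atoms and satisfy Eq. (2).*

1. *There is exactly one $\gamma$ for which some polynomial $p$ of degree at most $2k$ satisfies $p=p'=0$ at the left atoms and $p(z)=z-\gamma$, $p'(z)=1$ at the right atoms. This $\gamma$ is the unique minimizer of Eq. (1), and*
$$a+\frac{b-a}{2k}\le\gamma\le b-\frac{b-a}{2k}.\tag{3}$$
2. *Let $q$ be the polynomial of degree at most $2k$ with $q=0$ at the left atoms, $q=1$ at the right atoms, and $q'=0$ at all atoms other than $b$. Then $q(\gamma)>0$, and $\pi(L\ge\gamma)\le\alpha/q(\gamma)$ for all $\pi\in\mathbb M(m)$.*
3. *The infimum and supremum of the VaR over $\mathbb M(m)$ are $a$ and $b$.*

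*Proof* Apart from $(a,b)$, there are $k-1$ open intervals between consecutive atoms. We call them side intervals. Let $r$ be the polynomial of degree at most $2k+1$ with $r=0$ at the left atoms, $r=1$ at the right atoms, and $r'=0$ at all atoms. By Rolle's theorem $r'$ also vanishes in each side interval. It thus has $2k$ zeros, and $\deg r=2k+1$.

Let $p_t$ be the Hermite interpolant, of degree at most $2k+1$, of the data in part 1 with $t$ in place of $\gamma$. Since $p_t=p_0-tr$, exactly one value $t=\gamma$ gives a polynomial $p$ of degree at most $2k$.

We have $\int_a^bp''=1$, and $p''$ has two zeros in each side interval. These $2k-2$ zeros are therefore simple, and there are no others. It follows that $p''>0$ on $[a,b]$, at all atoms, and outside $[z_0,z_k]$. Integration by parts gives $\gamma=\int_a^bzp''(z)\,dz$.

On $[a,b]$, the density $p''$ is a positive multiple of a product of $2k-2$ positive affine functions. It is therefore a mixture of the densities proportional to $(z-a)^i(b-z)^{2k-2-i}$, $0\le i\le 2k-2$. Their means are $a+(b-a)(i+1)/(2k)$, which proves Eq. (3).

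On a side interval, $p(z)-(z-\gamma)_+$ has double zeros at both ends and is positive near them. An interior zero would give $p''$ three zeros in that interval, so there is none. On $[a,b]$ and outside $[z_0,z_k]$, the polynomial $p$ is convex. Hence $p(z)\ge(z-\gamma)_+$ on $\mathbb R$, with equality at the atoms, and so $\psi(\gamma)=\mathbb E_{\pi^*}(L-\gamma)_+$. The function $t+\mathbb E_{\pi^*}(L-t)_+/\alpha$ lies below Eq. (1) and is minimal on $[a,b]$. Thus $\gamma$ minimizes Eq. (1).

Now let $\phi$ be a function that is affine near each atom and whose Hermite interpolant has degree exactly $2k+1$. The difference between $\phi$ and its interpolant vanishes to second order at the atoms. By (C1) and (C2),
$$\frac{d}{d\tau}\mathbb E_{\pi_\tau}\phi(L)\Big|_{\tau=\tau^*}\ne0.\tag{4}$$
If Eq. (1) had a second minimizer, it would have one, say $t$, in $(a,b)\setminus\{\gamma\}$. Then $\pi^*$ would attain $\psi(t)$, contradicting Eq. (4) for $\phi(z)=(z-t)_+$. This proves part 1.

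The polynomial $q'$ vanishes at the $k$ atoms other than $b$ and in each side interval. These $2k-1$ zeros are simple, and there are no others. So $q'>0$ on $(a,b]$. Following the signs of $q'$ outwards, we see that $q$ rises and then falls on each side interval, and that it increases away from $[z_0,z_k]$. Therefore $q\ge q(\gamma)\mathbf 1_{[\gamma,\infty)}$ with $q(\gamma)>0$. Part 2 follows because $\mathbb E_\pi q(L)=\alpha$.

Moreover $q\ge\mathbf 1_{[b,\infty)}$, with equality only at the atoms. Hence $\pi(L\ge b)<\alpha$ for $\pi\ne\pi^*$, and by reflection $\pi(L\le a)<\theta$ for $\pi\ne\pi^*$. Thus the VaR always lies in $[a,b]$, and it equals $a$ under $\pi^*$. Finally, Eq. (4) with $\phi=\mathbf 1_{(\gamma,\infty)}$ gives values of $\tau$ arbitrarily close to $\tau^*$ for which the right atoms have total weight greater than $\alpha$. Their VaR tends to $b$. $\square$

It remains to bound $q(\gamma)$ from below for all configurations of atoms. To do so we express it as a probability, using the connection between interpolation and sums of exponential variables that goes back to Curry and Schoenberg (1966).

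Let $E,E_i,E_i'$ be independent standard exponential variables. For $s=(s_0,\dots,s_N)\neq0$ with $s_0\ge0$, put
$$Y=\sum_{i=0}^Ns_i(E_i+E_i'),\qquad Y^-=Y-s_0E_0'.\tag{5}$$
The density $g$ of $Y$ is continuous and log-concave. On each open half-line it is an exponential polynomial tending to zero, so it has a unique mode $\nu$. If at least two of the $s_i$ are nonzero, the characteristic function of $Y$ is $O(\omega^{-4})$ and $g\in C^2$.

**Lemma 2** *In Lemma 1, let $s_0=1/(b-\gamma)$, and let $s_1,\dots,s_k$ be the numbers $1/(z-\gamma)$ for the other atoms $z$. Then $\nu=0$ and $q(\gamma)=\mathbb P(Y^->0)$.*

*Proof* Translate so that $\gamma=0$, and let $Z$ be $Y$ or $Y^-$. For $t\in(a,b)$ we have $\mathbb Ee^{tZ}=1/W(t)$, where $W$ has one factor $1-t/z$ for each exponential term of $Z$. Write the partial fraction expansion as $1/W=\varphi_++\varphi_-$, separating positive from negative poles.

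Each function $(1-t/z)^{-j}$ is the transform of a gamma density on the half-line containing $z$. By uniqueness of Laplace transforms, $\varphi_+(t)=\mathbb E[e^{tZ};Z>0]$ for $t<b$.

The polynomial $W\varphi_+$ has degree less than $\deg W$ and vanishes at the negative zeros of $W$, with multiplicity. Likewise $1-W\varphi_+=W\varphi_-$ vanishes at the positive zeros. For $Z=Y^-$ this means $W\varphi_+=q$, and hence $q(0)=\mathbb P(Y^->0)$.

For $Z=Y$ it means $W\varphi_+=r$. The polynomial $p(t)-tr(t)$ has degree at most $2k+2$ and a double zero at each atom, so it equals $cW(t)$ for a constant $c$. As $t\to-\infty$,
$$\frac{p(t)}{W(t)}=c+t\int_0^\infty e^{ty}g(y)\,dy=c-g(0)+\frac{g'(0)}{t}+O(t^{-2}).$$
The left side is $O(t^{-2})$ because $\deg p\le2k$. Hence $g'(0)=0$. The coefficients $s_i$ have both signs, so $g(0)>0$, and log-concavity gives $\nu=0$. $\square$

The next inequality is the main step. Its proof varies two coefficients at a time, as Székely and Bakirov (2003) do for tail probabilities of Gaussian quadratic forms. Here the coefficients have both signs, and the point of evaluation moves with them.

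We also use Schoenberg's theorem (see Karlin 1968, Chap. 7). If $w$ is the density of a linear combination of independent exponential variables, then
$$\det[w(t_i-y_j)]_{i,j=1}^3\ge0\quad\text{for }t_1<t_2<t_3,\ y_1<y_2<y_3.\tag{6}$$

**Lemma 3** *In Eq. (5), $\mathbb P(Y^->\nu)\ge c_0$ for every $N$ and $s$. The constant is attained.*

*Proof* Put $\Phi(s)=\mathbb P(Y^->\nu)$. This function is invariant under positive scaling. On the unit sphere, the characteristic function of $Y$ is bounded in modulus by $(1+\omega^2)^{-1}$. Hence $g$ depends continuously on $s$ in the uniform norm, and $\nu$ and $\Phi$ are continuous. In particular, $\Phi$ attains its minimum for each $N$.

*Step 1. If $s_1s_2\ne0$ and $s$ is a local minimizer of $\Phi$ with respect to $(s_1,s_2)$, then $s_1=s_2>0$.*

Let $D$ denote differentiation and put $T_c\phi(t)=\mathbb E\phi(t-cE)$. Adding $cE$ to a random variable applies $T_c$ to its density. Deleting such a term applies the inverse operator $1+cD$.

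We first check that $g''(\nu)<0$. Otherwise the log-concave density $g_1=(1+s_1D)g$ satisfies $g_1(\nu)=g(\nu)$ and $g_1'(\nu)=0$. Then $\nu$ maximizes $g_1$, and $g(\nu)=\mathbb Eg_1(\nu-s_1E)<g_1(\nu)$, a contradiction. We may thus define
$$v=-\frac{g(\nu)}{g''(\nu)}>0,\qquad Q=1+s_0D+vD^2,$$
so that $Qg(\nu)=0$. Since $(1+s_0D)^2g$ is a density, evaluating it at $\nu$ gives $v\ge s_0^2$. Hence the characteristic roots of $Q$ are not real.

Put $\lambda_1=s_1+s_2$ and $\lambda_2=s_1s_2$. The pair $(s_1,s_2)$ enters the characteristic functions only through the factor $(1-i\lambda_1\omega-\lambda_2\omega^2)^{-2}$. Near the given point, this factor and its derivatives in $\lambda$ are uniformly $O((1+\omega^2)^{-2})$. By Fourier inversion and the implicit function theorem, $\nu$ and $\Phi$ extend to $C^1$ functions of $\lambda$ in a full neighbourhood of that point.

Let $u=T_{s_1}T_{s_2}g$. For $j=1,2$ we have
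$$\frac{\partial g}{\partial\lambda_j}=-2D^ju,\qquad
\frac{\partial\nu}{\partial\lambda_j}=\frac{2D^{j+1}u(\nu)}{g''(\nu)},\qquad
\frac{\partial}{\partial\lambda_j}\mathbb P(Y^->t)=2(1+s_0D)D^{j-1}u(t).$$
The density of $Y^-$ at $\nu$ is $(1+s_0D)g(\nu)=g(\nu)$. With $h=Qu$, the chain rule gives
$$\frac{\partial\Phi}{\partial\lambda_1}=2h(\nu),\qquad\frac{\partial\Phi}{\partial\lambda_2}=2h'(\nu).$$
Both $s_1$ and $s_2$ can be varied freely. In addition, $\lambda_2$ can be decreased with $\lambda_1$ fixed, because this keeps $s_1,s_2$ real. Local minimality therefore implies
$$h(\nu)+s_2h'(\nu)=0,\qquad h(\nu)+s_1h'(\nu)=0,\qquad h'(\nu)\le0.\tag{7}$$

Let $w=T_{s_1}g$ and $h_1=Qw=(1+s_2D)h$. By Eq. (7), $h_1(\nu)=0$. Since $(1+s_1D)h_1=Qg$ vanishes at $\nu$, we also have $h_1'(\nu)=0$.

We claim that $h_1\ge0$ everywhere. Let the $y_j$ coalesce at zero in Eq. (6). This shows that the determinant with rows $(w,w',w'')(t_i)$ has one weak sign for all $t_1<t_2<t_3$. The functions $g,g',h_1$ are fixed linear combinations of $w,w',w''$, so the same holds for the rows $(g,g',h_1)(t_i)$.

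Now let two of the $t_i$ coalesce at $\nu$, and call the third $t$. Moving a row past two others does not change a determinant. Hence
$$\det\begin{pmatrix}g(\nu)&0&0\\0&g''(\nu)&0\\ g(t)&g'(t)&h_1(t)\end{pmatrix}=g(\nu)g''(\nu)h_1(t)$$
has the same weak sign for all $t<\nu$ and all $t>\nu$. As $\int h_1=1$, the claim follows.

The function $h_1$ cannot vanish on a whole half-line with endpoint $\nu$. If it did, $w$ would be a nonnegative solution of $Qw=0$ there with $w(\nu)>0$, whereas every nonzero solution oscillates. Consequently
$$h(\nu)=\mathbb Eh_1(\nu-s_2E)>0.$$
Now Eq. (7) gives $h'(\nu)<0$ and $s_1=s_2=-h(\nu)/h'(\nu)>0$.

*Step 2. If all $s_i\ge0$, then $\Phi(s)\ge1/4$.*

First minimize $\Phi$ over nonnegative vectors with $s_0=0$. By Step 1, the nonzero coordinates of a minimizer are equal. After scaling, $Y$ then has a gamma density proportional to $y^\nu e^{-y}$. For $0<t<\nu$ we have $\nu\log\frac{\nu+t}{\nu-t}\ge2t$, that is, $g(\nu+t)\ge g(\nu-t)$. So the minimum is at least $1/2$. Since $N$ is arbitrary, $\mathbb P(Y>\nu)\ge1/2$ for every nonnegative $s$, whether or not $s_0=0$.

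Deleting both terms with coefficient $s_0$ and using $g'(\nu)=0$, we get
$$0\le\mathbb P\big(Y-s_0(E_0+E_0')>\nu\big)=\mathbb P(Y>\nu)-2s_0g(\nu).$$
Hence $\Phi(s)=\mathbb P(Y>\nu)-s_0g(\nu)\ge\frac12\mathbb P(Y>\nu)\ge\frac14$.

*Step 3. The remaining case.*

By Step 1, a global minimizer that is not covered by Step 2 has exactly one nonzero coordinate among $s_1,\dots,s_N$, and this coordinate is negative. Call it $s_1$.

If $s_0\le|s_1|$, scale to $s_1=-1$ and put $y=s_0/(1+s_0)\in[0,\frac12]$. For $t\le0$, direct integration gives
$$g(t)=(1-y)^2(2y-t)e^t,\qquad\mathbb P(Y^-\le t)=(1-y)(1+y-t)e^t.$$
Hence $\nu=2y-1$ and
$$\Phi=1-(1-y)(2-y)e^{2y-1}.$$
The minimum over $[0,\frac12]$ is attained at $y=1-1/\sqrt2$ and equals $c_0$.

If $s_0>|s_1|$, scale to $s_0=1$ and put $y=|s_1|/(1+|s_1|)\in(0,\frac12)$. By reflection, $\nu=1-2y$. Then $\Phi=(1-y)^2e^{2y-1}\ge\frac14>c_0$. $\square$

*Proof of Theorem 1* For nonexceptional $\theta$, Lemmas 2 and 3 give $q(\gamma)\ge c_0$, and part 2 of Lemma 1 gives the result.

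For exceptional $\theta$, take a nonexceptional $\theta'<\theta$. The points $\gamma_\theta$ and $\gamma_{\theta'}$ minimize $(1-\theta)t+\psi(t)$ and $(1-\theta')t+\psi(t)$, respectively. Adding the two optimality inequalities shows that $\gamma_{\theta'}\le\gamma_\theta$. Hence $\pi(L\ge\gamma_\theta)\le(1-\theta')/c_0$, and we let $\theta'\uparrow\theta$. $\square$

Theorem 1 can be restated without reference to a level. If $\psi'_+$ is the right derivative of $\psi$, then for every $t$,
$$-\psi_+'(t)\le\sup_{\pi\in\mathbb M(m)}\pi(L>t)\le-\psi'_+(t)/c_0 .$$
The left inequality is immediate. The right one follows by taking $\alpha=-\psi_+'(t)$, the values $0$ and $1$ being trivial. Thus the first-order and second-order suprema of $\mathbb M(m)$, in the sense of Mao et al. (2022), have tails within a factor of five of each other at every point.

## 3 Lower bounds on the exceedance probability

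Let
$$X_\theta(m)=\sup_{\pi\in\mathbb M(m)}\pi\big(L>\gamma_\theta(m)\big).$$
For $k=1$, Eq. (3) places the threshold midway between the best-case and worst-case VaR, so $q(\gamma)=1/4$ and $X_\theta(m)\le4(1-\theta)$. The next result shows how little room there is to improve Theorem 1.

**Theorem 2**

1. *For every $k\ge1$ and every regular $m$,*
$$\lim_{\theta\to1}\frac{X_\theta(m)}{1-\theta}=\Big(1-\frac1{2k}\Big)^{-2k}>e.$$
2. *For every $k\ge2$ there are pairs $(m,\theta)$, with $m$ regular and $\theta$ arbitrarily close to one, such that $X_\theta(m)>4.28\,(1-\theta)$.*
3. *For every $k$ and $\theta$, the fraction $1/(2k)$ in Eq. (3) is best possible on both sides.*

*Proof* For part 1, let $\alpha<G_1$ and choose $\pi^*=\pi_\tau$ so that its largest atom $b$ has weight $\alpha$. As $\alpha\to0$, (C1) and (C3) force $\tau\to+\infty$. Then $b\to\infty$, while the other atoms stay bounded. Both $p$ and $q$ are multiples of $\prod_{i<k}(z-z_i)^2$, so
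$$b-\gamma=\frac{p(b)}{p'(b)}=\Big(2\sum_{i<k}\frac1{b-z_i}\Big)^{-1},\qquad q(\gamma)=\prod_{i<k}\Big(\frac{\gamma-z_i}{b-z_i}\Big)^2 .$$
Thus $\gamma/b\to1-1/(2k)$, and Lemma 1 gives the required upper limit.

By (C3), the weight of the largest atom $z_k$ is asymptotic to $\Delta z_k^{-2k}$ as $\tau\to+\infty$. Here $\Delta>0$ is the difference between $m_{2k}$ and the corresponding Gauss moment. Choose $\tau'$ so that the largest atom of $\pi_{\tau'}$ is $\gamma+1$. Then $\tau'\to+\infty$, and the weight of this atom divided by $\alpha$ is asymptotic to $(b/\gamma)^{2k}$. This gives the matching lower limit.

For parts 2 and 3 we use distributions $\pi^*$ whose only left atom is $a=z_0$. Then $p(z)-(z-\gamma)$ is a multiple of $\prod_{i\ge1}(z-z_i)^2$. Its logarithmic derivative at $a$ gives
$$\gamma-a=\Big(2\sum_{i=1}^k\frac1{z_i-a}\Big)^{-1}.\tag{8}$$
Give $a$ the weight $\theta$ and let all right atoms approach $b$. Then $\gamma-a\to(b-a)/(2k)$. Together with the reflected construction, this proves part 3.

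For part 2, take points $y_0<z_0<y_1<z_1<\dots<y_k<z_k$, and let $\Omega$ be the monic polynomial with these zeros. For every polynomial $P$ of degree at most $2k$, the sum of $P/\Omega'$ over the zeros vanishes. The signs of $\Omega'$ at the zeros alternate. Therefore the weights $1/|\Omega'|$, after a common normalization, define a distribution $\pi^*$ on the $z_i$ and a distribution $\pi^\circ$ on the $y_i$ with the same regular moment vector $m$.

For large $M$, choose
$$(y_0,z_0,y_1,z_1,y_2,z_2)=\big(-\tfrac1M,\;0,\;4+\tfrac1M,\;9,\;66,\;72\big),$$
and let $y_i=2iM$, $z_i=(2i+1)M$ for $3\le i\le k$. Put $\theta=\pi^*(\{0\})$. By Eq. (8), $\gamma_\theta(m)\le4<y_1$.

Multiply all the weights $1/|\Omega'|$ by $\prod_{i\ge3}y_iz_i$ and let $M\to\infty$. The weight at $z_0$ tends to infinity, and the weights with $i\ge3$ tend to zero. The weights at $y_1,y_2,z_1,z_2$ tend to the reciprocals of
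$$337280,\qquad 92364624,\qquad 1454355,\qquad 133249536,$$
respectively. Hence $\theta\to1$ and
$$\frac{\pi^\circ(L>\gamma_\theta(m))}{1-\theta}\longrightarrow\frac{337280^{-1}+92364624^{-1}}{1454355^{-1}+133249536^{-1}}=4.281\ldots\qquad\square$$

By part 3, when many moments are known, the threshold can lie almost at the best-case end of the range of possible VaR values. Theorem 1 shows that its exceedance probability remains controlled even then.

## 4 Portfolio choice under moment and mean return ambiguity

Consider $n$ risky assets with return vector $\xi=\bar\mu+\zeta$. The vector $\zeta$ has mean zero and prescribed joint moments up to order $2k$. We assume that these are the moments of some distribution with a density, and we write $\Gamma\succ0$ for the covariance matrix. As in Paç and Pınar (2014), the mean satisfies
$$\|\Gamma^{-1/2}(\bar\mu-\mu^{\rm nom})\|_2\le\sqrt\epsilon .$$
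Let $\mathbb D_k$ be the resulting set of distributions of $\xi$. With a riskless return $R$, the loss of portfolio $x$ is
$$f(x,\xi)=-x^T\xi-R(1-\mathbf 1^Tx).$$
A market without the riskless asset corresponds to the constraint $\mathbf 1^Tx=1$.

Let $\mathrm{WVaR}_\theta(x)$ be the supremum of the VaR of $f(x,\xi)$ over $\mathbb D_k$, and put $\sigma(x)=\sqrt{x^T\Gamma x}$. The largest mean loss is
$$\ell(x)=f(x,\mu^{\rm nom})+\sqrt\epsilon\,\sigma(x).$$
For $x\ne0$, the data determine the moment vector $m(x)$ of $-x^T\zeta$, and this vector is regular.

There are now two ways to compute a minimax threshold. The *joint threshold* $\gamma^J_\theta(x)$ is the smallest minimizer of
$$t\mapsto t+\frac1\alpha\sup_{\pi\in\mathbb D_k}\mathbb E_\pi\big(f(x,\xi)-t\big)_+ .$$
The *projected threshold* $\gamma^P_\theta(x)=\ell(x)+\gamma_\theta(m(x))$ uses only the moments of the portfolio loss.

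**Theorem 3** *Let $x\ne0$ and $\theta'=1-(1-\theta)/5$.*

1. *For every $\pi\in\mathbb D_k$, $\pi(f(x,\xi)\ge\gamma_\theta^P(x))<4.95(1-\theta)$. In particular, $\mathrm{WVaR}_\theta(x)\le\gamma^P_{\theta'}(x)$.*
2. *Suppose that $n=1$, or $k=1$, or the prescribed moments are those of a normal distribution. Then the two thresholds coincide, and*
$$\gamma^J_\theta(x)\le\mathrm{WVaR}_\theta(x)\le\gamma^J_{\theta'}(x)\le\mathrm{WVaR}_{\theta'}(x).$$

*Proof* Since $f(x,\xi)\le\ell(x)-x^T\zeta$, part 1 follows from Theorem 1.

The thresholds coincide if every member of $\mathbb M(m(x))$ is the distribution of $-x^T\zeta$ for some admissible $\zeta$. This is obvious for $n=1$. For $k=1$ it is the projection property of Popescu (2007), and it is also a special case of the normal one.

In the normal case, let $Z$ have the standard normal moments up to order $2k$, and let $Z'$ be an independent standard normal vector. With $w=\Gamma^{1/2}x/\sigma(x)$, the vector
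$$\zeta=\Gamma^{1/2}\big(-Zw+(I-ww^T)Z'\big)$$
has the prescribed moments and satisfies $-x^T\zeta=\sigma(x)Z$.

Finally, for each $\pi\in\mathbb D_k$ the function $t+\mathbb E_\pi(f-t)_+/\alpha$ is nondecreasing on $[\mathrm{WVaR}_\theta(x),\infty)$. The same holds for the supremum over $\pi$, so $\gamma^J_\theta(x)\le\mathrm{WVaR}_\theta(x)$ at every level. $\square$

In the cases of part 2, minimizing the threshold at level $\theta'$ thus yields a portfolio with a valid VaR bound at level $\theta$. This bound is no larger than the optimal worst-case VaR at level $\theta'$.

For normal moments the portfolio problem has a closed-form solution. Let $\mu^*=\mu^{\rm nom}-R\mathbf 1$, $H=\mu^{*T}\Gamma^{-1}\mu^*$ and $S=\sqrt H-\sqrt\epsilon$.

**Corollary 1** *Suppose that the riskless asset is available, the prescribed moments are normal, $S>0$, and the target mean return $d$ exceeds $R$. Let $\theta$ be nonexceptional for the standard normal moments, and let $\gamma<b$ be the corresponding numbers in Lemma 1. If $S\le b$, then $\mathrm{WVaR}_\theta(x)$ is minimized subject to $-\ell(x)\ge d$ by*
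$$x^*=\frac{d-R}{S\sqrt H}\,\Gamma^{-1}\mu^*,$$
*with value $-R+(d-R)(b/S-1)$. If $S>b$, the problem is unbounded. The same statements hold for $\gamma^J_\theta(x)$ with $\gamma$ in place of $b$.*

*Proof* By the preceding proof and Lemma 1, the objective is $\ell(x)+\kappa\sigma(x)$ with $\kappa=b$ or $\kappa=\gamma$. The Cauchy–Schwarz inequality gives $-\ell(x)-R\le S\sigma(x)$, with equality on the ray through $x^*$. If $\kappa\ge S$, the objective is therefore at least $-R+(\kappa/S-1)(-\ell(x)-R)$, and $x^*$ is optimal. If $\kappa<S$, the objective tends to $-\infty$ along that ray. $\square$

For $k=1$, the choice $\kappa=\gamma$ gives the rule in Theorem 4 of Paç and Pınar (2014). The choice $\kappa=b$ gives the rule for the worst-case VaR, in agreement with Lotfi and Zenios (2016). When $\gamma<S\le b$, the threshold problem is unbounded although the worst-case VaR problem has a solution.

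As an illustration, take $\theta=0.99$. For $k=1$ we have $\gamma\approx4.92$ and $b\approx9.95$, and the worst-case exceedance probability is $3.96\%$. For $k=2$ and normal moments, the atoms are the zeros of $z^3-3z-\tau(z^2-1)$, and an atom $z$ has weight $2/(z^4+3)$. This gives $\gamma\approx2.80$, $b\approx3.75$, and an exceedance probability of about $3.1\%$.

## 5 With joint moments of order four and above

The joint threshold uses more information than the projected one, and the associated worst-case CVaR is no larger. However, it can lose all protection against exceedance.

Scarf (1958) found that the minimax order for a nonnegative demand with large variance is zero. Our construction rests on the fact that the joint fourth moments of two assets can force a portfolio loss to be almost nonnegative. We work without the riskless asset and write $x^\circ=(\frac12,\frac12)$.

**Theorem 4** *Let $k\ge2$, $\theta\in(0,1)$, $\epsilon\ge0$ and $c\in(0,1)$. There is a two-asset market, whose nominal mean and joint moments are those of a finite mixture of nondegenerate normal distributions, with the following property. Every portfolio $x$ with $\mathbf 1^Tx=1$ and $\gamma^J_\theta(x)\le\gamma^J_\theta(x^\circ)$ satisfies*
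$$\pi\big(f(x,\xi)>\gamma^J_\theta(x)\big)>c\quad\text{for some }\pi\in\mathbb D_k .$$
*In particular, this holds for $x^\circ$ and for any portfolio that minimizes the joint threshold.*

*Proof* Fix $0<\beta<\min\{\alpha,(1-c)/3\}$. Let $\rho_0$ put mass $1-\beta$ at zero and mass $\beta/(4k)$ at each of $\pm M,\dots,\pm2kM$. Let $\Lambda_i$, $|i|\le2k$, be the Lagrange basis polynomials for the points $iM$. For $t=\pm1$, define
$$\rho_t=\rho_0+(1-2\beta)\Big(\delta_t-\sum_{|i|\le2k}\Lambda_i(t)\,\delta_{iM}\Big).$$
The three measures have the same moments up to order $4k$. As $M\to\infty$, we have $\Lambda_0(t)\to1$ and $\Lambda_i(t)\to0$ for $i\ne0$. Fix $M>1$ so large that $\rho_{\pm1}$ are probability distributions.

Let $V\sim\rho_0$, and let $Z_1,Z_2$ be standard normal, all three independent. For $\eta>0$ put
$$A=V^2+\eta Z_1,\qquad B=V+\eta Z_2,\qquad\xi=(-A+B,\,-A-B).$$
We take the nominal mean and the joint moments from this distribution. Replacing $\rho_0$ by $\rho_{\pm1}$ changes none of them.

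The portfolio $x=(\frac{1+y}2,\frac{1-y}2)$ has loss $A-yB$. Since $\rho_0$ is symmetric, $A$ and $B$ are uncorrelated, and so $\sigma(x)\ge\sigma(x^\circ)$. Mean return ambiguity adds $\sqrt\epsilon\,\sigma(x)$ both to the threshold and to the loss under the worst mean. Hence $\gamma_\theta^J(x)\le\gamma^J_\theta(x^\circ)$ implies the same inequality for $\epsilon=0$, and it suffices to treat that case.

The function $(A-B^2)^2$ is a polynomial of degree four in $\xi$. Its expectation therefore has the same value $\chi^2$, with $\chi\ge0$, under every $\pi\in\mathbb D_k$. Moreover $\chi\to0$ as $\eta\to0$. Since $(-A)_+\le|A-B^2|$,
$$\sup_{\pi\in\mathbb D_k}\mathbb E_\pi A_+\le\mathbb EV^2+\chi .$$
For $t\ge0$, Jensen's inequality under the distribution built from $\rho_0$ gives
$$\sup_{\pi\in\mathbb D_k}\mathbb E_\pi(A-t)_+\ge\mathbb E(V^2-t)_+\ge\mathbb EV^2-\beta t .$$
Comparing the objective at $t$ with its value at zero, we obtain
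$$\gamma_\theta^J(x^\circ)\le\frac{\chi}{\alpha-\beta}.$$

Choose $\eta$ so small that this bound is less than $\frac12$ and the event $\{\eta|Z_1|<\frac12,\ \eta|Z_2|<1\}$ has probability at least $1-\beta$. If $y\ge0$, use the member of $\mathbb D_k$ built from $\rho_{-1}$. With probability at least $1-3\beta>c$, we have $V=-1$, $A>\frac12$ and $B<0$. On this event
$$A-yB>\tfrac12>\gamma^J_\theta(x^\circ)\ge\gamma_\theta^J(x).$$
If $y<0$, the same argument applies with $\rho_1$. $\square$

For $\epsilon=0$, every portfolio in this market has mean loss $\mathbb EV^2\ge\beta M^2$. For large $M$, the joint threshold of $x^\circ$ is thus far below even the mean loss. The projected threshold in the same market still obeys Theorem 3. Combining the two theorems gives the exact range of dimensions and orders for which the joint method has a uniform guarantee.

**Corollary 2** *Fix $n,k\ge1$. There is a constant $C$ such that*
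$$\sup_{\pi\in\mathbb D_k}\pi\big(f(x,\xi)>\gamma^J_\theta(x)\big)\le C(1-\theta)$$
*for all markets of Sect. 4, all $x\ne0$ and all $\theta\in(0,1)$ if and only if $n=1$ or $k=1$.*

*Proof* Sufficiency follows from Theorem 3. For $n,k\ge2$, add $n-2$ independent normal assets to the market of Theorem 4, and hold $x^\circ$ in the first two assets. The set of possible loss distributions is unchanged. Take $c=\frac12$ and let $\theta\to1$. $\square$
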